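# A Short Convergence Proof for Differentially Private Push-Pull in Directed Networks via a Virtual Iterate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits SD-Push-Pull, the private gradient tracking method of Chen, Huang, He, Dey and Shi. Its convergence was originally derived from three coupled error inequalities with eleven constants. We show that a corrected network average takes exact steps along the mean noisy gradient, and that the rest of the state is a stable linear filter. One scalar inequality then yields both the linear rate and the limiting error. The admissible stepsize no longer depends on the strong convexity modulus, and the error bound vanishes with the stepsize. The original theorem follows on its whole stepsize range, after two corrections to its printed statement. Examples show that both corrections are necessary.

## I. INTRODUCTION

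In distributed optimization, agents minimize a sum of private costs by talking only to their neighbours. When the links are one-way, a standard tool is the Push-Pull/AB method of Pu et al. [2] and Xin and Khan [3]. Pu [4] made it tolerate noisy links by exchanging accumulated gradients. To protect the costs from an eavesdropper, Chen et al. [1] split the accumulated gradient into a hidden part and a shared, perturbed part. Their main theorem states that the resulting method, SD-Push-Pull, approaches a neighbourhood of the optimum at a linear rate.

The proofs in [1]–[4] follow the scheme of Qu and Li [5]. The optimality, consensus and tracking errors are bounded in terms of one another, and the resulting $3\times3$ matrix is shown to be stable. Nedić et al. [6] instead close a cycle of gain estimates in exponentially weighted norms. For nonconvex Push-Pull, Liang et al. [7] observed that the tracking residual telescopes, and exploited this over blocks of iterations.

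Here that residual is removed exactly, by a change of variable. The device is a virtual iterate, as used by Mania et al. [8] and Stich and Karimireddy [9]. We also borrow the weighted norms of [6], and the view of an algorithm as a linear system in feedback with a gradient [10], [11]. Noise is handled by backward iteration [12], in the spirit of the Markov chain analyses [13], [14]. The contributions are as follows.

1. We prove linear convergence from one polarization identity and one filter estimate (**Theorem 1**). The stepsize may be of order $1/L$, whereas [1] needs order $\mu/L^2$.
2. We deduce [1, Theorem 1] by comparing constants (**Corollary 1**). No lemma of [1] is used.
3. For completeness, we give a short proof of the privacy guarantee of [1] (**Theorem 2**).

*Notations:* For states, which are matrices with $p$ columns, $\|\cdot\|$ is the Frobenius norm. For matrices acting on states it is the spectral norm. Any other vector norm is applied to a state column by column, followed by the Euclidean norm of the $p$ results. We write $\rho(\cdot)$ for the spectral radius, $[a;b]$ for vertical stacking, and $J=\mathbf 1_n\mathbf 1_n^\top/n$.

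## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Network Model

The graph $\mathcal G_M$ of a nonnegative matrix $M$ has an arc $j\to i$ whenever $M_{ij}>0$. A *root* is a node from which every node can be reached. We use the convergence theorem for finite Markov chains: if $M$ is row-stochastic with positive diagonal and $i$ is a root, then $M^k\to\mathbf 1\pi^\top$ for a probability vector $\pi$ with $\pi_i>0$.

### B. Differential Privacy

An algorithm is *$\epsilon_i$-differentially private for agent $i$* if replacing the cost $f_i$ alone changes the probability of any set of message transcripts by a factor of at most $e^{\epsilon_i}$.

### C. Problem Formulation

The $n$ agents seek the minimizer $x^\star\in\mathbb R^p$ of $\sum_i f_i$. Their local copies $x_i$ form the rows of $\mathbf x\in\mathbb R^{n\times p}$, and $F(\mathbf x)=\sum_i f_i(x_i)$.

**Assumption 1.** Every $f_i$ is $\mu$-strongly convex, and $\nabla f_i$ is $L$-Lipschitz.

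## III. PRIVATE GRADIENT TRACKING VIA STATE DECOMPOSITION

The state $\mathbf y_k=[\mathbf y_k^\alpha;\mathbf y_k^\beta]\in\mathbb R^{2n\times p}$ has a shared half and a hidden half. From arbitrary $\mathbf x_0,\mathbf y_0$, SD-Push-Pull iterates

$$\mathbf y_{k+1}=C\mathbf y_k+[\xi_k;\nabla F(\mathbf x_k)],\qquad \mathbf x_{k+1}=R\big(\mathbf x_k-\eta T(\mathbf y_{k+1}-\mathbf y_k)\big),\tag{1}$$

where $\eta>0$, $T=[I_n\ \ 0]$ and

$$C=\begin{bmatrix}\tilde C&I-\operatorname{diag}(\beta_i)\\ \operatorname{diag}(\alpha_i)&\operatorname{diag}(\beta_i)\end{bmatrix},\qquad \alpha_i,\beta_i\in(0,1).$$

All noise entries are independent, and those in row $i$ are Laplace with scale $\theta_i$. With $\bar\theta=\max_i\theta_i$, we have $\nu^2:=\mathbb E\|\xi_k\|^2\le2pn\bar\theta^2$ and $\mathbb E\|J\xi_k\|^2=\nu^2/n$.

**Assumption 2.** $R$ and $C^\top$ are row-stochastic with positive diagonals.

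**Assumption 3.** Some agent is a root of both $\mathcal G_R$ and $\mathcal G_{C^\top}$.

Hence $R^k\to P=\mathbf 1_nu^\top/n$ and $C^k\to\Pi=v\mathbf 1_{2n}^\top/n$, where $u,v\ge0$ each sum to $n$. The common root gives $\kappa:=u^\top Tv/n>0$. Put $\eta'=\kappa\eta$.

The powers of $\hat R=R-P$ and $\hat C=C-\Pi$ tend to zero. So there are norms $\|\cdot\|_R,\|\cdot\|_C\ge\|\cdot\|$ in which these matrices have induced norms $\sigma_R,\sigma_C<1$; an example is $\|x\|_R=\sum_{k\ge0}\|\hat R^kx\|$. Fix any such norms, and constants with $\|y\|_C\le\delta\|y\|$ and $\|Ty\|_R\le\tau\|y\|_C$. Set

$$s_R=1-\sigma_R^2,\qquad s_C=1-\sigma_C^2,\qquad r=\|R\|\ge1,\qquad D=\delta\|I-\Pi\|\ge\delta,$$

$$\Gamma=\frac{D}{1-\sigma_C}\Big(r+\sigma_R\tau+\frac{2\sigma_R\tau}{1-\sigma_R}\Big).$$

## IV. CONVERGENCE ANALYSIS

With $\bar x_k=u^\top\mathbf x_k/n$, the errors to be bounded are

$$e_{1,k}=\mathbb E\|\bar x_k-x^{\star\top}\|^2,\qquad e_{2,k}=\mathbb E\|\mathbf x_k-\mathbf 1\bar x_k\|_R^2 .$$

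Our stepsize condition is

$$(\eta L\Gamma)^2\le\frac16,\qquad \eta'L\le\frac{s_Rs_C}{12}.\tag{2}$$

We write $\lambda=\sqrt{1-\eta'\mu}$.

### A. Preliminary Analysis

In the variables $\mathbf q_k=(I-\Pi)\mathbf y_k$ and $\tilde{\mathbf y}_k=\mathbf y_{k+1}-\mathbf y_k$, the iteration (1) reads

$$\begin{aligned}\tilde{\mathbf y}_k&=(C-I)\mathbf q_k+[\xi_k;\nabla F(\mathbf x_k)],\\ \mathbf q_{k+1}&=\mathbf q_k+(I-\Pi)\tilde{\mathbf y}_k,\qquad \mathbf x_{k+1}=R(\mathbf x_k-\eta T\tilde{\mathbf y}_k).\end{aligned}\tag{3}$$

Call a solution of (3) with $\Pi\mathbf q_k=0$ a *run*. The matrix $g^\star=[0;\nabla F(\mathbf 1x^{\star\top})]$ satisfies $\Pi g^\star=0$. Thus $(\mathbf 1x^{\star\top},(I-\hat C)^{-1}g^\star)$ is a constant run with zero noise, which we call the *rest point*.

Take any two runs. Let $X_k,Q_k,Y_k,G_k,\Xi_k$ be the differences of their $\mathbf x_k,\mathbf q_k,\tilde{\mathbf y}_k,\nabla F(\mathbf x_k),\xi_k$. Put $U_k=[\Xi_k;G_k]$ and $\hat X_k=(I-P)X_k$. Then (3) gives $\Pi Y_k=\Pi U_k$ and

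$$\begin{aligned}Q_{k+1}&=\hat CQ_k+(I-\Pi)U_k,\\ Y_{k+1}&=\hat CY_k+U_{k+1}-(I-\Pi)U_k,\\ \hat X_{k+1}&=\hat R(\hat X_k-\eta TY_k).\end{aligned}\tag{4}$$

This is a stable linear filter with input $U$. Define the *virtual iterate* and its offset by

$$S_k=P(X_k+\eta TQ_k),\qquad W_k=X_k-S_k=\hat X_k-\eta PTQ_k .$$

By (3), $S_{k+1}-S_k=-\eta PTY_k+\eta PT(I-\Pi)Y_k=-\eta PT\Pi U_k$. That is,

$$S_{k+1}=S_k-\eta'J(G_k+\Xi_k).\tag{5}$$

The tracking error has cancelled.

### B. Supporting Lemmas

**Lemma 1.** Under Assumptions 1–3,

$$\|S_k-\eta'JG_k\|^2\le(1-\eta'\mu)\|S_k\|^2-\frac{\eta'}L\Big[(1-\eta'L)\|G_k\|^2-L^2\|W_k\|^2\Big].\tag{6}$$

*Proof.* Drop the index $k$. If $F$ is $C^2$, then $G=HX$, where $H$ is the average Hessian along the segment joining the two iterates. It is symmetric with spectrum in $[\mu,L]$, so

$$2\langle S,G\rangle=\langle S,HS\rangle+\langle X,HX\rangle-\langle W,HW\rangle\ge\mu\|S\|^2+\frac{\|G\|^2}L-L\|W\|^2 .$$

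The resulting inequality extends to general $F$ by mollification, which preserves $\mu$ and $L$. Since $J$ is an orthogonal projection fixing $S$, the left side of (6) is at most $\|S\|^2-2\eta'\langle S,G\rangle+\eta'^2\|G\|^2$. ∎

We measure a sequence $Z=(Z_k)$ in one of two ways.

- **(a)** If the two runs are jointly stationary and square integrable, let $|Z|^2=\mathbb E\|Z_k\|^2$.
- **(b)** If they have the same noise, let $|Z|^2=\sum_{k=0}^K\lambda^{-2k}\|Z_k\|^2$ and $\Delta=\|X_0\|+\|Q_0\|$.

The versions $|Z|_R$ and $|Z|_C$ use the corresponding norms. Constants in $O(\Delta)$ depend neither on $K$ nor on the runs.

**Lemma 2.** Let Assumptions 1–3 and (2) hold. In case (a), $|W|$ and $|\eta PTQ|$ are at most $\eta\Gamma|U|$. In case (b), $|W|\le\frac32\eta\Gamma|G|+O(\Delta)$ and $|Q|=O(|G|+\Delta)$.

*Proof.* In case (a), a time shift preserves $|\cdot|$. The triangle inequality in (4) therefore gives

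$$(1-\sigma_C)|Q|_C\le D|U|,\quad(1-\sigma_C)|Y|_C\le2D|U|,\quad(1-\sigma_R)|\hat X|_R\le\eta\sigma_R\tau|Y|_C.\tag{7}$$

Also $|PTQ|\le(r+\sigma_R\tau)|Q|_C$, because $P=R-\hat R$. Hence $|\hat X|+\eta|PTQ|\le\eta\Gamma|U|$.

In case (b), $|U|=|G|$, and

$$\lambda|Z|-\|Z_0\|\le\Big(\sum_{k<K}\lambda^{-2k}\|Z_{k+1}\|^2\Big)^{1/2}\le\lambda|Z| .$$

So (7) holds with each $1-\sigma$ replaced by $\lambda-\sigma$, up to $O(\Delta)$. By (2), $1-\lambda\le\eta'L\le(1-\sigma)/6$ for $\sigma=\sigma_R,\sigma_C$. The gain thus grows by a factor of at most $(6/5)^2<3/2$. ∎

### C. Main Results

**Theorem 1.** Let Assumptions 1–3 and (2) hold. There is a stationary run, driven by the same noise as (1), whose iterates $\mathbf x_k^\infty$ satisfy, for every initial state,

$$\mathbb E\|\mathbf x_k-\mathbf x_k^\infty\|^2=O\big((1-\eta'\mu)^k\big).\tag{8}$$

In particular, each $e_{i,k}$ has a limit $e_{i,\infty}$, and $|\sqrt{e_{i,k}}-\sqrt{e_{i,\infty}}|=O(\lambda^k)$. Moreover,

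$$e_{1,\infty}\le\frac{p\bar\theta^2}{\mu}\Big(\frac{4\eta'}n+10L\eta^2\Gamma^2\Big),\qquad e_{2,\infty}\le8pn\bar\theta^2\Big(\frac{\eta\sigma_R\tau D}{(1-\sigma_R)(1-\sigma_C)}\Big)^2.\tag{9}$$

*Proof.* *Rate.* For two runs with the same noise, the left side of (6) is $\|S_{k+1}\|^2$. Multiply (6) by $\lambda^{-2k}$ and sum over $0\le k\le K$. The $S$ terms telescope, so (2) and Lemma 2 give

$$\tfrac{11}{12}|G|^2\le L^2|W|^2+O(\Delta^2)\le\tfrac34|G|^2+O(\Delta^2).$$

Thus $|G|$ and $|Q|$ are $O(\Delta)$. As $\mu\|X_k\|\le\|G_k\|$, we obtain

$$\|X_k\|+\|Q_k\|=O(\lambda^k\Delta).\tag{10}$$

Extend the noise to negative times, and start the $j$th run from the rest point at time $-j$. At that time, runs $j$ and $j+1$ differ by a fixed linear function of $\xi_{-j-1}$. By (10), their $L^2$ distance at time $k$ is $O(\lambda^{k+j})$, so the runs converge in $L^2$ as $j\to\infty$.

The limit is a run, because (3) is Lipschitz. Its state at time $k$ is a fixed function of $(\xi_{k-1},\xi_{k-2},\dots)$, so it is stationary and independent of $\xi_k$. One more application of (10) gives (8).

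*Limiting errors.* Compare the stationary run with the rest point. Now $\Xi_k=\xi_k$ and $|U|^2=|G|^2+\nu^2$. By (5), the left side of (6) has expectation $|S|^2-\eta'^2\nu^2/n$. Lemma 2 then gives

$$\mu L|S|^2+(1-\eta'L)|G|^2\le(\eta L\Gamma)^2(|G|^2+\nu^2)+\eta'L\nu^2/n,$$

and (2) turns this into

$$\mu L|S|^2+\tfrac34|G|^2\le\big((\eta L\Gamma)^2+\eta'L/n\big)\nu^2\le\nu^2/4 .\tag{11}$$

Hence $|G|\le\nu/\sqrt3$ and $|U|\le2\nu/\sqrt3$. The first bound in (9) follows from (11) and

$$ne_{1,\infty}=|S-\eta PTQ|^2\le2|S|^2+\tfrac83\eta^2\Gamma^2\nu^2 .$$

For the second, $\xi_{k+1}$ is centred and independent of $(G_{k+1},U_k)$, so

$$\mathbb E\|U_{k+1}-(I-\Pi)U_k\|_C^2\le D^2\big(\nu^2+(|G|+|U|)^2\big)\le4D^2\nu^2 .$$

By (4), $(1-\sigma_C)|Y|_C\le2D\nu$. The last inequality of (7) now bounds $e_{2,\infty}=|\hat X|_R^2$. ∎

This completes the convergence proof. It remains to express the result in the terms of [1], which are

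$$A=\begin{bmatrix}1-\eta'\mu&c_1\eta&c_2\eta\\c_4\eta^2&1-\frac{s_R}2+c_5\eta^2&c_6\eta^2\\c_8\eta^2&c_9&1-\frac{s_C}2+c_{10}\eta^2\end{bmatrix},\qquad \mathbf b=\bar\theta^2\begin{bmatrix}c_3\eta^2\\c_7\eta^2\\c_{11}\end{bmatrix}.$$

With $\|\cdot\|_R\le\delta_{R,2}\|\cdot\|$, the constants are

$$\begin{gathered}c_1=\frac{2\kappa L^2}{\mu n},\quad c_2=\frac{2\|u\|^2}{\kappa\mu n^2},\quad c_3=\frac{2p\kappa^2}n,\quad c_4=nc_5=\frac{nL^2c_7}p=\frac{8\sigma_R^2L^2\delta_{R,2}\|Tv\|_R^2}{s_R},\\
c_6=\frac{4\sigma_R^2\tau^2}{s_R},\quad c_8=\frac{12D^2L^4r^2\|v\|^2}{s_C},\quad c_9=\frac{6D^2L^2}{s_C}\Big(\|R-I\|^2+\frac{2r^2\|v\|^2}n\Big),\\
c_{10}=\frac{6D^2L^2r^2}{s_C},\quad c_{11}=\frac{pD^2}{s_C}\Big(\frac{12r^2\|v\|^2}n+8n\Big),\\
d_1=c_1c_6c_8,\quad d_2=c_2c_4c_9+\tfrac{s_R}2c_2c_8+\tfrac{s_C}2c_1c_4+\kappa\mu c_6c_9,\quad d_3=\frac{\kappa\mu s_Rs_C}{18}.\end{gathered}$$

Here $\tau^2$ is the bound on $\|Ty\|_R^2/\|y\|_C^2$ that [1] writes as $\delta_{R,C}\|T\|_R^2$.

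**Corollary 1** ([1, Theorem 1], corrected as in Remark 1)**.** Let Assumptions 1–3 hold, and let

$$\eta^2\le\min\Big\{\frac{s_R}{6c_5},\ \frac{s_C}{6c_{10}},\ \frac{2d_3}{d_2+\sqrt{d_2^2+4d_1d_3}}\Big\}.\tag{12}$$

Then (2) holds and $\lambda^2\le\rho(A)<1$. With $\zeta=(I-A)^{-1}\mathbf b$, for $i=1,2$,

$$\lim_{k\to\infty}e_{i,k}\le\zeta_i,\qquad\sup_{l\ge k}e_{i,l}\le\zeta_i+O(\rho(A)^k),\qquad\big(\sqrt{e_{i,k}}-\sqrt{e_{i,\infty}}\big)^2=O(\rho(A)^k).$$

*Proof.* This is a comparison of constants, given in the Appendix. ∎

**Remark 1.** Corollary 1 departs from the printed statement in two places.

1. The term $8n$ in $c_{11}$ comes from the noise variance $4pn\bar\theta^2$. That variance is computed in the appendix of [1] but omitted from its final constant. Without it the theorem is false (Example 1).
2. The rate derived in [1, eq. (17)] is the rate of approach to the level $\zeta_i$, as stated above. The wording of the theorem there can also be read as $\sup_{l\ge k}e_{i,l}-e_{i,\infty}=O(\rho(A)^k)$. That reading is false (Example 2). Theorem 1 gives $O(\rho(A)^{k/2})$ for this difference.

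## V. DIFFERENTIAL PRIVACY ANALYSIS

The eavesdropper knows the weights and the initial state, and sees all messages of iterations $0,\dots,K$. The argument is the standard composition of Laplace mechanisms [15].

**Theorem 2** ([1, Theorem 2])**.** Suppose that the gradients of the admissible costs have norm at most $M$ at all iterates up to time $K$. If $\theta_i\ge2\sqrt pMK/\epsilon_i$, then (1) is $\epsilon_i$-differentially private for agent $i$.

*Proof.* The history $\mathbf y^\alpha_0,\dots,\mathbf y^\alpha_k$ determines $\mathbf x_0,\dots,\mathbf x_k$ without reference to the costs. The transcript is therefore a fixed function of $\mathbf y^\alpha_1,\dots,\mathbf y^\alpha_{K+1}$.

Given the history up to time $k$, the next state $\mathbf y^\alpha_{k+1}$ has independent Laplace entries. Replacing $f_i$ by $\tilde f_i$ moves only the centre of row $i$, by

$$(1-\beta_i)\sum_{t<k}\beta_i^{k-1-t}\big(\nabla\tilde f_i-\nabla f_i\big)(x_{i,t}).$$

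This shift vanishes for $k=0$ and always has $\ell_1$ norm at most $2\sqrt pM$. Multiplying the conditional densities bounds the likelihood ratio by $\exp(2\sqrt pMK/\theta_i)\le e^{\epsilon_i}$. ∎

## VI. EXAMPLES

These examples serve only to justify Remark 1. In both, $p=1$, $\alpha_i=\beta_i=\frac12$, $\theta_i=1$, and $\|\cdot\|_R$ is Euclidean.

**Example 1.** For $n\ge2$, take $R=(I+J)/2$, $\tilde C=J/2$, $f_i(x)=x^2/2$ and a Euclidean $\|\cdot\|_C$. Then

$$u=\mathbf 1,\quad v=\tfrac12\mathbf 1,\quad\kappa=\sigma_R=\tfrac12,\quad\sigma_C=\tfrac{1+\sqrt5}4,\quad r=\tau=D=\delta_{R,2}=1 .$$

Let $\Lambda=\operatorname{diag}(n,1,1)$. If the term $8n$ is omitted, then $\Lambda A\Lambda^{-1}$, $\Lambda\mathbf b$ and (12) do not depend on $n$, so neither does $\zeta_2$. But the newest noise term alone gives $e_{2,k+1}\ge\eta^2\mathbb E\|\hat R\xi_k\|^2=\eta^2(n-1)/2$, which exceeds $\zeta_2$ for large $n$.

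**Example 2.** Take $n=4$, $w=(1,1,3,3)^\top/8$, $w'=(3,3,1,1)^\top/8$, $z=(0,0,1,-1)^\top$, and

$$R=\mathbf 1w^\top+\tfrac18z\,(1,-1,0,0),\quad\tilde C=\tfrac12w'\mathbf 1^\top,\quad f'_{1,2}(x)=x\pm\varphi(x),\quad f'_{3,4}(x)=x .$$

Here $\varphi(x)=\varepsilon_0\big(\cos(\omega x)+\sin((\omega+1)x)\big)$ with $\varepsilon_0=\eta^2/(2\omega+1)$. Thus $\mu=1-\eta^2$, $L=1+\eta^2$ and $\kappa=3/8$. For a large constant $m$, applying $A$ to the positive vector $(1,m\eta^2,m^2\eta^2)^\top$ shows that $\rho(A)\le1-3\eta/8+O(\eta^3)$.

From a consensus start, $\mathbf x_k=\bar x_k\mathbf 1+\chi_kz$ and $e_{2,k}=2\mathbb E\chi_k^2$. The average $\bar x_k$ and the sums of the substates over $\{1,2\}$ and $\{3,4\}$ obey a linear system that does not involve $\varphi$. Splitting $\mathbf 1=4w'+(\mathbf 1-4w')$ shows that it has a noiseless solution $\bar x_k=\gamma^k$, where

$$1+\frac{3\eta}{8\gamma(\gamma-1)}+\frac{\eta}{8\gamma^2-4\gamma-2}=0,\qquad\gamma=1-\frac{3\eta}8+\frac{3\eta^2}{64}+O(\eta^3).$$

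Fix $\eta$ small enough that (12) holds, $\gamma>\max\{\rho(A),0.9\}$, and $\gamma$ is the simple dominant eigenvalue of this system in the variables (3). The last requirement can be met because at $\eta=0$ the other eigenvalues belong to $\hat C$.

Start from $t$ times this solution, with equal states within each pair. Then $\bar x_k=t\gamma^k+N_k$, where $N_k$ is linear in the noise and has bounded variance. The differences between the substates of agents 1 and 2 evolve by the matrix $\frac12\left[\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right]$. Hence

$$\chi_k=\sum_{j=1}^kh_j\varphi(\bar x_{k-j})+(\text{a term linear in }\xi_{1,\cdot}-\xi_{2,\cdot}),$$

with $h_2=-\eta/8$ and $h_j=O(0.81^j)$. The two parts are uncorrelated, since exchanging the noises of agents 1 and 2 fixes the first and negates the second. Taylor expansion gives

$$e_{2,k}(t)-e_{2,k}(0)=4t\gamma^k\sum_{i,j\le k}h_ih_j\gamma^{-j}\,\mathbb E\big[\varphi(N_{k-i})\varphi'(N_{k-j})\big]+O(\gamma^{2k}).$$

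Each $N_l$ with $l\ge1$ contains the fresh term $-\eta\xi_{1,l-1}/8$. Averaging over it damps frequencies of order $\omega$ by a factor $O(\omega^{-2})$. The expectations with $i\ne j$ are therefore $O(\varepsilon_0^2/\omega)$, uniformly.

The only low-frequency term of $2\varphi\varphi'$ is $\varepsilon_0^2\cos x$. The Laplace characteristic function gives $\mathbb E\cos N_l\ge e^{-\operatorname{Var}(N_l)/2}$. So the expectations with $i=j$ are at least $\varepsilon_0^2(c-O(1/\omega))$ for some $c>0$. For large $\omega$, the double sum is thus bounded below by a positive constant for all $k\ge2$.

Finally, comparison with the stationary run through the same linear systems gives $e_{2,k}(0)-e_{2,\infty}=O(\gamma^k)$. For large $t$ we conclude that $e_{2,k}(t)-e_{2,\infty}\ge\gamma^k$ eventually, which is not $O(\rho(A)^k)$.

## VII. CONCLUSION AND FUTURE WORK

Correcting the network average by the accumulated tracking error reduces the analysis of SD-Push-Pull to the inequality (6). Summing it gives the rate, and taking its expectation gives the limiting error. A natural next question is whether a similar correction exists for time-varying graphs.

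## VIII. APPENDIX

### A. Proof of Corollary 1

*Stepsize.* We have $\|P\|=\|u\|/\sqrt n$, $\kappa\le\|u\|\|v\|/n$ and $\|v\|^2\ge n/2$. Every idempotent matrix $\Pi\ne0,I$ satisfies $\|I-\Pi\|=\|\Pi\|$ [16], so $D=\delta\sqrt{2/n}\,\|v\|$. Put $t_1=\eta LDr/s_C$ and $t_2=t_1\sigma_R\tau/s_R$.

The third bound in (12) says that $d_1\eta^4+d_2\eta^2\le d_3$. Keeping only the second and fourth terms of $d_2$ gives

$$216(L/\mu)^2t_1^2+432\,t_2^2\le1,\qquad\text{so}\qquad t_1^2+2t_2^2\le1/216 .$$

Since $1/(1-\sigma_C)\le2/s_C$ and $1+2/(1-\sigma_R)\le4/s_R$, Cauchy–Schwarz yields

$$\eta L\Gamma\le2t_1+8t_2\le\sqrt{36/216}=1/\sqrt6 .$$

Next, $\|x\|\le\|x\|_R=\|TT^\top x\|_R\le\tau\delta\|x\|$. As $r,\delta,\tau\delta\ge1$ and $1=s_R+\sigma_R^2$,

$$\|P\|\le r+\sigma_R\tau\delta\le r\delta(s_R+2\sigma_R\tau).$$

Therefore $\eta'L\le\eta L\|P\|\|v\|/\sqrt n\le s_Rs_C(t_1+2t_2)/\sqrt2\le s_Rs_C/12$. This proves (2).

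*Spectral radius.* Now $A\ge0$, so $\rho(A)\ge a_{11}=\lambda^2$. Let $m_i=1-a_{ii}$. Then $m_1=\kappa\mu\eta$, and (12) gives $m_2\in[s_R/3,s_R/2]$ and $m_3\in[s_C/3,s_C/2]$. Expanding the determinant, as in [1], [4],

$$m_3(m_1m_2-a_{12}a_{21})\ge\det(I-A)\ge\eta(2d_3-d_2\eta^2-d_1\eta^4)\ge\eta d_3>0 .$$

All leading principal minors of $I-A$ are thus positive. For a nonnegative $A$ this implies $\rho(A)<1$ [17, Ch. 6, Theorem 2.3].

*Error bounds.* We have $\zeta=\sum_kA^k\mathbf b\ge0$ and $\zeta=A\zeta+\mathbf b$. The third row gives $\zeta_3\ge2c_{11}\bar\theta^2/s_C\ge16pnD^2\bar\theta^2/s_C^2$. The first two rows then give

$$\zeta_1\ge\frac{c_2\zeta_3}{\kappa\mu}\ge\frac{64p\bar\theta^2}{\mu^2},\qquad\zeta_2\ge\frac{2c_6\eta^2\zeta_3}{s_R}\ge128pn\bar\theta^2\Big(\frac{\eta\sigma_R\tau D}{s_Rs_C}\Big)^2 .$$

By (9) and (2),

$$e_{1,\infty}\le\frac{2p\bar\theta^2}{\mu L}\le\frac{\zeta_1}{32},\qquad e_{2,\infty}\le\frac{(1+\sigma_R)^2(1+\sigma_C)^2}{16}\,\zeta_2 .$$

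So $(1+\varepsilon)e_{i,\infty}\le\zeta_i$ for some $\varepsilon>0$. Squaring $\sqrt{e_{i,k}}\le\sqrt{e_{i,\infty}}+O(\lambda^k)$ and using Young's inequality gives $e_{i,k}\le\zeta_i+O(\lambda^{2k})$. All the claims follow because $\lambda^2\le\rho(A)$. ∎

## REFERENCES

[1] X. Chen, L. Huang, L. He, S. Dey and L. Shi, "A differential private method for distributed optimization in directed networks via state decomposition," arXiv:2107.04370.

[2] S. Pu, W. Shi, J. Xu and A. Nedić, "Push-pull gradient methods for distributed optimization in networks," arXiv:1810.06653.

[3] R. Xin and U. A. Khan, "A linear algorithm for optimization over directed graphs with geometric convergence," *IEEE Control Syst. Lett.*, vol. 2, 2018.

[4] S. Pu, "A robust gradient tracking method for distributed optimization over directed networks," arXiv:2003.13980.

[5] G. Qu and N. Li, "Harnessing smoothness to accelerate distributed optimization," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

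[6] A. Nedić, A. Olshevsky and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," arXiv:1607.03218.

[7] L. Liang, G. Luo and K. Yuan, "On the linear speedup of the push-pull method for decentralized optimization over digraphs," arXiv:2506.18075.

[8] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran and M. I. Jordan, "Perturbed iterate analysis for asynchronous stochastic optimization," *SIAM J. Optim.*, vol. 27, 2017.

[9] S. U. Stich and S. P. Karimireddy, "The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication," arXiv:1909.05350.

[10] L. Lessard, B. Recht and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

[11] S. Han, "Computational convergence analysis of distributed gradient tracking for smooth convex optimization using dissipativity theory," arXiv:1810.00257.

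[12] P. Diaconis and D. Freedman, "Iterated random functions," *SIAM Rev.*, vol. 41, 1999.

[13] A. Dieuleveut, A. Durmus and F. Bach, "Bridging the gap between constant step size stochastic gradient descent and Markov chains," arXiv:1707.06386.

[14] L. Versini, P. Mangold and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021.

[15] C. Dwork, F. McSherry, K. Nissim and A. Smith, "Calibrating noise to sensitivity in private data analysis," *Theory of Cryptography Conference*, 2006.

[16] D. B. Szyld, "The many proofs of an identity on the norm of oblique projections," *Numer. Algorithms*, vol. 42, 2006.

[17] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, 1994.
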